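# FAIRNESS BY EXPLANATION: WHEN ADVERSE-ACTION REASONS LIMIT DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

U.S. lenders must give reasons for a denial, on the theory that a duty to explain deters discrimination. We determine how precise the reasons must be for that theory to hold. Suppose each notice cites at most $k$ feature values, and at most a fraction $\eta$ of non-minority applicants with those values are approved. If the citable features are independent within groups, the minority denial gap is at most an explicit proxy term plus $\Pr(\mathrm{Poisson}(\log(1/\eta))\le k)$. This holds however the decision was made and however many features are available. The bound is asymptotically exact, and for large $k$ protection sets in sharply at $\eta=e^{-k}$. With less precise reasons, even a race-blind linear scorecard that truthfully reports its largest contributions can discriminate almost perfectly. For reasons that cite ranges of values, the worst-case gap has order $\min\{1,k\eta^{1/k}\}$. We also give a guarantee for weakly dependent features.

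## 1 INTRODUCTION

The Equal Credit Opportunity Act requires creditors to state specific reasons for adverse action, and the commentary to Regulation B advises that more than four are unlikely to help the applicant. Congress intended these notices as a fair-lending device: "only if creditors know they must explain their decisions will they effectively be discouraged from discriminatory practices" (U.S. Senate, 1976; see Shanklin et al., 2026).

Machine-learning practice treats explanation and fairness as separate tasks. The Fairness-aware Additive Network (FAN) of Anonymous (2026) is a recent example. It obtains reasons by ranking the terms of an additive score, and it adds an equalized-odds (EO) penalty because a transparent score can still rely on proxies. This leaves the premise of the statute unexamined. Can a requirement placed only on the explanations limit the disparity of the decisions?

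The obstacle is selection. A lender with $d$ features can choose among $\binom dk$ lists of $k$ facts for each applicant. Some list may look decisive even for an applicant who would ordinarily be approved, and that list can serve as a pretext. A union bound suggests that the problem worsens without limit as lenders collect more data. We show that it does not.

We make three contributions. First, we prove that short, precise reasons cap disparity (Theorem 1). The cap does not depend on the number of features or on the decision process, which may be a black box, a loan officer, or a rule that uses race directly.

Second, we identify the precision required (Theorem 2). For reasons that cite values, the critical failure rate is $e^{-k}$. For reasons that cite ranges, such as "debt-to-income above 43%," it is $k^{-(1+o(1))k}$. Four reasons with 95% precision are compatible with a 43-point denial gap, even when they are the four largest terms of a race-blind scorecard.

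Third, we show that for every additive scorecard, the number of reasons needed to justify its denials determines exactly how much it can amplify proxies (Proposition 3).

Reasons can therefore do the work that Congress assigned to them, but only at a far higher precision than is customary. An exact additive decomposition does not by itself supply that precision.

## 2 RELATED WORK

Our standard for a valid reason is the precision of an anchor (Ribeiro et al., 2018), also studied as probabilistic relevance (Wäldchen et al., 2021) and local sufficiency (Dasgupta et al., 2022). Refaeli et al. (2026) compute sufficient explanations for neural additive models. Work that connects explanations to discrimination has been largely negative. Principal reasons leave the lender wide discretion (Barocas et al., 2020), explanations can rationalize unfair models (Aïvodji et al., 2019; Bordt et al., 2022), and proxies defeat restrictions on inputs (Gillis & Spiess, 2019). We are not aware of an earlier dimension-free bound on disparity in terms of the length and precision of explanations.

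Mathematically, a family of short reasons is a narrow DNF formula. Such formulas are known to respond weakly to small shifts in their inputs (Boppana, 1997; Traxler, 2009; Alekseev et al., 2025). Proposition 1 gives a sharp bound for shifts of any size on any finite product space. For monotone formulas on uniform bits, its derivative is Traxler's bound, and its proof adapts the coding argument of Paturi et al. (1999). Proposition 2, our main technical result, has two close predecessors. On uniform bits, the compression theorem of Lovett et al. (2020) and a union bound show that a failure rate of $2^{-Ck}$ suffices, for an unspecified constant $C$. We obtain the exact threshold for all product laws, including those with the rare values that make pretext easiest. For ranges with $d=k$, the exponent $1/k$ appears in the Solyanik estimates of Hagelstein & Parissis (2014). We allow arbitrary $d$ and determine the order in $k$. Our proof uses Shearer's inequality (Chung et al., 1986) and a random-order argument of the kind used for the set-pairs inequality of Bollobás (1965).

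## 3 DECISIONS, NOTICES, AND PROXIES

### 3.1 Decisions

Let $A=1$ denote the minority group and $A=0$ the non-minority group. We work within one stratum of comparable applicants and write $P_a$ for probability given $A=a$ in that stratum. Let $D$ be the event of denial, $G$ its complement, and $r_a=P_a(D)$. When the strata are the outcome classes $Y=y$, the differences $r_1-r_0$ are the EO gaps (Hardt et al., 2016). Strata may also fix core underwriting variables such as debt-to-income and loan-to-value.

The features that a notice may cite are $X=(X_1,\dots,X_d)$. Each takes values in a finite ordered set, and no bound depends on the sizes of these sets. We do not assume that $D$ is a function of $X$. Except in Theorem 3, the features are independent under $P_0$ and under $P_1$.

### 3.2 Notices

A *range reason* is an event
$$T=\{X_i\in I_i\text{ for all }i\in S_T\},$$
where each $I_i$ is an interval. It is a *value reason* if each $I_i$ is a single value, such as one scorecard bin. Its length is $|S_T|$. The reason is *$\eta$-valid* if
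$$P_0(G\cap T)\le\eta\,P_0(T). \tag{1}$$
This is the test behind a comparative file review: non-minority applicants who present the cited facts should rarely be approved.

Let $\mathcal R$ be the family of $\eta$-valid reasons of length at most $k$ that the lender issues, and let $R$ be their union. The share of minority applicants who are denied although no such reason applies is $\zeta=P_1(D\setminus R)$. Under full compliance, $\zeta=0$.

### 3.3 Proxy strength

The *strength* of feature $i$ is the least $\lambda_i\ge1$ such that
$$P_1(X_i\in B)\ge P_0(X_i\in B)^{\lambda_i}\quad\text{for all sets }B. \tag{2}$$
We assume that it is finite. It measures the disparity of the worst rule that uses feature $i$ alone, on the power scale of Lehmann (1953).

If the odds of minority status vary across the values of feature $i$ by a factor of at most $\omega$, then $\lambda_i\le\omega$. Indeed, the odds $o_a$ against $X_i\in B$ under $P_a$ satisfy $1+o_1\le1+\omega o_0\le(1+o_0)^\omega$.

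Define
$$\Lambda=\max_{T\in\mathcal R}\ \prod_{i\in S_T}\lambda_i,$$
with $\Lambda=1$ if $\mathcal R$ is empty. Only features that are cited together enter this product.

## 4 MAIN RESULTS

Let $N_u$ be Poisson with mean $u$. For $0<\eta<1$, put $L=\log(1/\eta)$ and
$$\Gamma_k(\eta)=\Pr(N_L\le k)=\eta\sum_{j=0}^k\frac{L^j}{j!},$$
with $\Gamma_k(0)=0$.

### 4.1 A cap on disparity

**Theorem 1.** *Let $\gamma=\Gamma_k(\eta)$ if $\mathcal R$ consists of value reasons. Let $\gamma=8k\eta^{1/k}$ if it consists of range reasons and $k\ge2$. Then*
$$r_1-r_0\ \le\ \frac{\log\Lambda}{e}+\gamma+\zeta. \tag{3}$$
*If $\gamma<1$, then also*
$$1-r_1\ \ge\ \Big(1-\frac{r_0}{1-\gamma}\Big)_+^{\Lambda}-\zeta. \tag{4}$$

The three terms in (3) measure the proxy content of one notice, the room for pretext, and noncompliance. With four features of strength 1.01, the first term is below 1.5 percentage points. Without the duty to explain, a rule that aggregates enough such features can have a gap arbitrarily close to 100 points. Exchanging the groups in the hypotheses gives a bound on $r_0-r_1$.

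Validity can also be checked without race labels. Taking complements in (2) gives $P_1(X_i\in B)\le\lambda_iP_0(X_i\in B)$, so $P_1(T)\le\Lambda P_0(T)$. A reason with failure rate $\eta$ in the pooled stratum is therefore $(\Lambda\eta/\pi_0)$-valid, where $\pi_0$ is the non-minority share.

### 4.2 The precision required

To isolate pretext, take the supremum of $r_1-r_0$ over all populations, decisions and reason families with $\lambda_i\le1+\varepsilon$ for every $i$ and $\zeta\le\varepsilon$. Denote its limit as $\varepsilon\downarrow0$ by $\Delta_k^{\rm val}(\eta)$ for value reasons and by $\Delta_k^{\rm rng}(\eta)$ for range reasons.

**Theorem 2.** *Let $0<\eta<1$.*

*(a) For every $k\ge1$,*
$$\Pr(N_L=k)\ \le\ \Delta_k^{\rm val}(\eta)\ \le\ \Pr(N_L\le k).$$
*In particular, $\Delta_k^{\rm val}(\eta)\sim\eta L^k/k!$ as $\eta\to0$. As $k\to\infty$, $\Delta_k^{\rm val}(e^{-\kappa k})$ tends to $1$ if $0<\kappa<1$ and to $0$ if $\kappa>1$. The lower bounds hold for race-blind linear scorecards whose reasons are their $k$ largest contributions.*

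*(b) For every $k\ge2$,*
$$\tfrac19\min\{1,k\eta^{1/k}\}\ \le\ \Delta_k^{\rm rng}(\eta)\ \le\ 8k\eta^{1/k}.$$
*As $k\to\infty$, $\Delta_k^{\rm rng}(k^{-\kappa k})$ tends to $1$ if $0<\kappa<1$ and to $0$ if $\kappa>1$. The lower bounds hold for race-blind rules.*

The threshold in (a) has a simple source. Suppose a typical applicant has about $k$ adverse marks out of very many possible ones. Applicants who have $k$ *particular* marks usually have about $k$ more, and they have no others with probability only about $e^{-k}$. The marks of an ordinary applicant thus single out a comparison group that is much worse than that applicant.

Table 1: Worst-case gap with four reasons and vanishing proxy strength, in percentage points. Bounds are rounded outward and follow from Theorem 2 and Appendix B.

| Failure rate $\eta$ | Value reasons | Range reasons |
|---|---|---|
| $0.05$ | 43 to 82 | at least 43 |
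| $10^{-2}$ | 18 to 52 | at least 25 |
| $10^{-3}$ | 9.4 to 19 | at least 14 |
| $10^{-4}$ | 2.9 to 4.9 | at least 8.1 |
| $10^{-6}$ | 0.15 to 0.21 | at least 2.5 |

## 5 ANALYSIS OF THE MECHANISM

Theorem 1 compares the lender with the rule "deny whenever some issued reason applies," whose denial event is $R$. Two inequalities control this comparison.

**Proxy amplification.** The first bounds the disparity of $R$ itself.

**Proposition 1.** *For every family of reasons, $P_1(R^c)\ge P_0(R^c)^\Lambda$. For every $k$, $\lambda\ge1$ and $q\in(0,1)$, there are examples with reasons of length $k$ and strengths $\lambda$ in which $(P_0(R^c),P_1(R^c))$ tends to $(q,q^{\lambda^k})$.*

**Room for pretext.** The second bounds the share of applicants who are approved although a valid reason for denial is available.

**Proposition 2.** *With $\gamma$ as in Theorem 1, $P_0(G\cap R)\le\gamma P_0(R)$.*

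In words, a union of arbitrarily many precise short reasons is still precise.

**Additive scorecards.** For models without interactions, Proposition 1 has an exact converse.

**Proposition 3.** *Let $D=\{x:\sum_if_i(x_i)\ge\tau\}$ be neither empty nor the whole feature space. Let $k^*$ be the least $k$ such that $D$ is a union of value reasons of length at most $k$. For every $\lambda>1$,*
$$\sup\frac{\log(1-r_1)}{\log(1-r_0)}=\lambda^{k^*},$$
*where the supremum is over populations with independent features, strengths at most $\lambda$, and $0<r_0<1$.*

A scorecard can always report its four largest terms. Its worst-case disparity is governed by $k^*$, which can be as large as $d$.

**Dependent features.** Some restriction on dependence is necessary. Two fair bits that agree in one group and disagree in the other each have strength one, yet together they reveal the group.

For a law $P$ of $X$ with full support, define
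$$J_{ij}(P)=\max\Big|\log\frac{P(x)P(x^{ij})}{P(x^i)P(x^j)}\Big|.$$
Here $x^i$ changes feature $i$ of $x$, $x^j$ changes feature $j$, and $x^{ij}$ makes both changes. Call $P$ *$\alpha$-dependent* if $\sum_{i\ne j}J_{ij}(P)\le4\alpha$ for every $j$. For $\alpha<1$, this is a form of Dobrushin's condition.

**Theorem 3.** *Suppose the laws of $X$ under $P_0$ and $P_1$ are $\alpha$-dependent with $\alpha<1$. Suppose also that changing one feature changes $\log(P_1(x)/P_0(x))$ by at most $\delta$. Put $C=1/(1-\alpha)$. Then, for value reasons,*
$$r_1\ \le\ e^{Ck\delta}\big(r_0+2C^k\,\Gamma_k(\eta)\big)+\zeta.$$

**Scope.** The cap is informative when the cited features are weak proxies within the stratum. It does not bound disparity that arises from differences between strata. Short reasons also restrict legitimate aggregation: approximating a majority of $d$ fair bits requires reasons of length at least of order $\sqrt d$ (O'Donnell & Wimmer, 2007). We have not tested the assumptions on mortgage data.

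## 6 CONCLUSION

We have shown that a requirement on explanations alone can bound group disparity, and we have determined how precise the explanations must be. For supervision, the results give comparative file review a quantitative standard and show that reasons citing values protect far better than reasons citing ranges. For model design, they show that ranked contributions are candidate reasons that still need to pass test (1). The accuracy cost of passing that test on real applications remains open.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been independently refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

The paper uses no data. Appendix A proves Propositions 1–3 and Theorem 1. Appendices B and C prove Theorems 2 and 3.

# APPENDIX

## A OMITTED PROOFS

### A.1 Proof of Proposition 1

We may assume that $P_0(R^c)>0$ and that $\mathcal R$ is nonempty. Increasing $\lambda_i$ preserves (2), so by continuity we may also assume $\delta_i:=\log\lambda_i>0$ for all $i$.

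*Step 1: Reduction to exponential variables.* Fix the laws of all features except $i$. Let $c(v)$ be the probability of $R^c$ when $X_i=v$, and list the values so that $c(v_1)\le\dots\le c(v_m)$. With $B_j=\{v_j,\dots,v_m\}$,
$$P_1(R^c)=c(v_1)+\sum_{j\ge2}\big(c(v_j)-c(v_{j-1})\big)P_1(X_i\in B_j).$$
By (2), this quantity does not increase if we replace the law of $X_i$ by the law with tails $P_0(X_i\in B_j)^{\lambda_i}$. Make this replacement for each feature in turn.

For feature $i$, map $u>0$ to the value $v_j$ with the largest $j$ such that $u>-\log P_0(X_i\in B_j)$. This map sends a rate-one exponential variable to the $P_0$-law of $X_i$. It sends a rate-$\lambda_i$ exponential variable to the replacement law.

Pull each reason back through these maps. The pullback of $T$ still depends only on the coordinates in $S_T$. Let $H\subset(0,\infty)^d$ be the complement of the union of the pullbacks. Let $Q_t$ be the product of exponential laws with rates $\lambda_i^t$, and put $h(t)=-\log Q_t(H)$. It suffices to prove $h'\le(\log\Lambda)h$, since this gives $h(1)\le\Lambda h(0)$.

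Differentiating the density gives
$$h'(t)=\sum_i\delta_i\,\mathbb E_{Q_t}[\lambda_i^tX_i-1\mid H].$$
Rescaling the coordinates preserves the form of $H$. It therefore remains to prove that, for independent rate-one exponentials,
$$\sum_i\delta_i\,\mathbb E[X_i-1\mid H]\le(\log\Lambda)\log\frac1{\Pr(H)}. \tag{5}$$

*Step 2: Forbidden length.* For $x\in H$, let
$$F_i(x)=\{v>0:(v,x_{-i})\notin H\},\qquad b_i(x)=|F_i(x)\cap(0,x_i)|,$$
where $|\cdot|$ denotes Lebesgue measure. For any measurable $B\subset(0,\infty)$, Tonelli's theorem gives
$$\int_B|B\cap(0,v)|\,e^{-v}\,dv=\int_B\int_{B\cap(u,\infty)}e^{-v}\,dv\,du\le\int_Be^{-u}\,du.$$
Apply this to each section of $H$ in direction $i$ and integrate over the other coordinates. We obtain $\mathbb E[X_i-b_i\mid H]\le1$, that is,
$$\mathbb E[X_i-1\mid H]\le\mathbb E[b_i\mid H]. \tag{6}$$

*Step 3: A coding bound.* Fix an order $\pi$ of the features. Let $F_i^\pi(x)$ be the set of $v$ for which $(v,x_{-i})$ lies in a reason whose last feature under $\pi$ is $i$. This set depends only on the coordinates before $i$. Put $b_i^\pi(x)=|F_i^\pi(x)\cap(0,x_i)|$.

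Every measurable $B$ satisfies $\int_Be^{-|B\cap(0,v)|}dv=1-e^{-|B|}\le1$. Integrating the coordinates in reverse order therefore gives
$$\int\prod_i\mathbf 1\{x_i\notin F_i^\pi(x)\}\,e^{-x_i+b_i^\pi(x)}\,dx\le1.$$
All the indicators equal one on $H$, so $\mathbb E[\mathbf 1_H\exp(\sum_ib_i^\pi)]\le1$. By Jensen's inequality,
$$\sum_i\mathbb E[b_i^\pi\mid H]\le\log\frac1{\Pr(H)}. \tag{7}$$

*Step 4: A weighted random order.* Order the features by independent times in $[0,1]$, where the time of feature $i$ has distribution function $s^{\delta_i}$. Feature $i\in S_T$ is then last in $S_T$ with probability
$$\frac{\delta_i}{\sum_{j\in S_T}\delta_j}\ge\frac{\delta_i}{\log\Lambda}.$$
If $x\in H$ and $v\in F_i(x)$, then some reason contains $(v,x_{-i})$. That reason must cite $i$, because it does not contain $x$. Hence $\mathbb E_\pi b_i^\pi(x)\ge\delta_ib_i(x)/\log\Lambda$. Averaging (7) over $\pi$ and applying (6) proves (5).

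*Step 5: Sharpness.* Take $m$ disjoint blocks of $k$ bits. Each bit equals one with probability $p=(\log(1/q)/m)^{1/k}$ under $P_0$ and with probability $p'=1-(1-p)^\lambda$ under $P_1$, so its strength is $\lambda$. For each block, take the reason that all its bits equal one. As $m\to\infty$,
$$(1-p^k)^m\to q,\qquad(1-p'^{\,k})^m\to q^{\lambda^k}.\qquad\square$$

### A.2 Proof of Proposition 2

For a set $V$ of feature vectors and a set $K$ of coordinates, let $V^K$ be the set of vectors that agree on $K$ with some member of $V$. We use the following form of Shearer's inequality.

**Lemma 1.** *Let $\mu$ be a product law with $\mu(V)>0$. If a random set $K$ contains each coordinate with probability at most $t$, then $\mathbb E_K\,\mu(V^K)\ge\mu(V)^t$.*

*Proof.* Let $\nu=\mu(\cdot\mid V)$, and let subscripts denote marginals. Put $c_i=\mathbb E_\nu\mathrm{KL}(\nu_i(\cdot\mid X_{<i})\,\|\,\mu_i)$. The chain rule gives $\sum_ic_i=-\log\mu(V)$. Data processing, the chain rule and convexity of KL give
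$$-\log\mu(V^K)\le\mathrm{KL}(\nu_K\|\mu_K)\le\sum_{i\in K}c_i.$$
Average over $K$ and apply Jensen's inequality. $\square$

Write $P=P_0$ and discard reasons of probability zero. The proposition is immediate if no reasons remain or if $\eta=0$.

*Step 1: Pruning.* For $\mathcal A\subset\mathcal R$, put $w(\mathcal A)=\sum_{T\in\mathcal A}P(T)$. For $0\le\theta<1$, define
$$W(\theta)=\max_{\mathcal A\subset\mathcal R}\Big\{P\big(\textstyle\bigcup\mathcal A\big)-\theta\,w(\mathcal A)\Big\}.$$
This function is positive, continuous and piecewise linear, and $W(0)=P(R)$. For every $\mathcal A$, validity gives $P(G\cap R)\le\eta w(\mathcal A)+P(R)-P(\bigcup\mathcal A)$. Hence
$$P(G\cap R)\le W(0)-W(\eta). \tag{8}$$

Fix $\theta\in(0,1)$ and a maximizer $\mathcal A$, and write $w_\theta=w(\mathcal A)$. Except at finitely many points, $W'(\theta)=-w_\theta$. For $T\in\mathcal A$, let $V_T$ be the part of $T$ that no other member covers. Deleting $T$ cannot improve the objective, so
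$$P(V_T\mid T)\ge\theta. \tag{9}$$
The remaining steps use (9) to bound $w_\theta$.

*Step 2: Value reasons.* Give the features independent uniform times in $[0,1]$, independently of $X$. Let $\tau_T$ be the largest time in $S_T$, or zero if $S_T$ is empty. Let $E_T$ be the event that $X\in T$ and that every other $T'\in\mathcal A$ containing $X$ has $\tau_{T'}>\tau_T$. These events are disjoint, and each implies $X\in\bigcup\mathcal A$.

Condition on $X\in T$ and $\tau_T=t$. Let $K$ be the set of features outside $S_T$ with time at most $t$. Suppose that $X$ agrees on $K$ with some $y\in V_T$. Since $T$ is a value reason, $X$ agrees with $y$ on $S_T\cup K$. Any $T'$ with $\tau_{T'}\le t$ that contains $X$ then contains $y$, so $T'=T$. Thus $E_T$ occurs.

Lemma 1, applied to $P(\cdot\mid T)$, and (9) show that this has conditional probability at least $\theta^t$. Since $\tau_T$ is stochastically at most the maximum of $k$ uniform variables, summing over $T$ gives
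$$w_\theta\int_0^1kt^{k-1}\theta^t\,dt\ \le\ P\big(\textstyle\bigcup\mathcal A\big)=W(\theta)+\theta w_\theta. \tag{10}$$

*Step 3: Integration.* Put $\theta=e^{-u}$. The relation between the gamma and Poisson laws gives
$$\int_0^1kt^{k-1}e^{-ut}\,dt=\frac{k!}{u^k}\Pr(N_u\ge k)=\theta\,\frac{\Pr(N_u\ge k)}{\Pr(N_u=k)}. \tag{11}$$
Substituting (11) into (10) shows that, except at finitely many $u$,
$$\frac{d}{du}\log W(e^{-u})=\frac{\theta w_\theta}{W(\theta)}\le\frac{\Pr(N_u=k)}{\Pr(N_u>k)}=\frac d{du}\log\Pr(N_u>k).$$
Integrating from $L$ to infinity gives $W(\eta)\ge W(0)\Pr(N_L>k)$. By (8), $P(G\cap R)\le\Gamma_k(\eta)P(R)$.

*Step 4: Range reasons.* Pad every reason to length exactly $k$ with intervals that contain all values, adding constant features if $d<k$. Let $t=1-1/k$. Let $J$ contain each feature independently with probability $t$, independently of $X$. Call $T\in\mathcal A$ *visible* if $S_T\subset J$.

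Call a pair $(T,j)$ with $j\in S_T$ *exposed at $x$* if:

- $T$ is visible and contains $x$; and
- for some value $v$, $T$ is the only visible reason that contains $(v,x_{-j})$.

We claim that at most $2k$ pairs are exposed at any $x$. Suppose that some pair is exposed, and fix a visible reason $T_0$ containing $x$. Every exposed pair $(T,j)$ has $j\in S_{T_0}$. Otherwise $T_0$ would differ from $T$ and would contain $(v,x_{-j})$ for every $v$. So at most $k$ values of $j$ occur.

Now fix $j$. The $j$th intervals of the reasons exposed with $j$ all contain $x_j$, and each has a point that lies in none of the others. Among three intervals with a common point, one is covered by the other two. So at most two reasons are exposed with $j$, which proves the claim.

Next, fix $T$ and condition on $S_T\subset J$ and $X\in T$. This event has probability $t^kP(T)$. Choose $j$ uniformly from $S_T$ and put $K=J\setminus\{j\}$. Every feature belongs to $K$ with conditional probability exactly $t$.

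If $X$ agrees on $K$ with some $y\in V_T$, then $(T,j)$ is exposed, with $v=y_j$. The law $P(\cdot\mid T)$ is a product law, so by Lemma 1 and (9) this happens with probability at least $\theta^t$. Taking the expected number of exposed pairs gives
$$k\,t^k\theta^t\,w_\theta\le2k\,P(R).$$
Since $t^k\ge1/4$ for $k\ge2$, we have $w_\theta\le8\theta^{1/k-1}P(R)$. By (8),
$$P(G\cap R)\le\int_0^\eta w_\theta\,d\theta\le8k\eta^{1/k}P(R).\qquad\square$$

### A.3 Proof of Theorem 1

Put $q=P_0(R^c)$. Proposition 1 gives $1-r_1\ge q^\Lambda-\zeta$. Proposition 2 gives $r_0\ge(1-\gamma)(1-q)$. Together these prove (4), and they also give
$$r_1-r_0\le q-q^\Lambda+\gamma+\zeta.$$
If $q=0$, then (3) follows at once. Otherwise write $q=e^{-z}$. Since $ye^{-y}\le1/e$ for all $y\ge0$,
$$q-q^\Lambda=\int_0^{\log\Lambda}ze^s\exp(-ze^s)\,ds\le\frac{\log\Lambda}{e}.\qquad\square$$

### A.4 Proof of Proposition 3

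Proposition 1 with $R=D$ gives the upper bound.

For the lower bound, choose $x\in D$ whose shortest value reason contained in $D$ has length $k^*$. Let $S$ be the features of that reason, and let $z_i$ minimize $f_i$. Fixing the values of $x$ on a set $S'$ forces denial exactly when $(x_{S'},z_{-S'})\in D$. This holds for $S'=S$ and for no proper subset of $S$. In particular, $x_i\ne z_i$ for $i\in S$.

Set $X_i=z_i$ outside $S$. For $i\in S$, let $X_i=x_i$ with probability $p$ under $P_0$ and with probability $1-(1-p)^\lambda$ under $P_1$, and let $X_i=z_i$ otherwise. All strengths are at most $\lambda$, and
$$r_0=p^{k^*},\qquad r_1=\big(1-(1-p)^\lambda\big)^{k^*}.$$
As $p\to0$, the ratio $\log(1-r_1)/\log(1-r_0)$ tends to $\lambda^{k^*}$. $\square$

## B SHARPNESS: PROOF OF THEOREM 2

Theorem 1 gives both upper bounds. These imply the limits for $\kappa>1$, in part (a) by Chebyshev's inequality.

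Both lower bounds use $n$ independent proxy bits $Z_j$, with $P_a(Z_j=1)=\frac12+a\beta$. We fix $\beta>0$ small enough that their strengths are at most $1+\varepsilon$. The statistic
$$\bar Z=\frac1{\beta n}\sum_j\Big(Z_j-\frac12\Big)$$
converges in probability to $a$ under $P_a$ as $n\to\infty$. All other features have the same law in both groups.

### B.1 Value reasons

Fix $\mu>0$ and an integer $m\ge k$ such that
$$\Pr(N_\mu\le m-k)<\eta. \tag{12}$$
Add $n$ independent adverse marks, each present with probability $\mu/n$, and let $M$ count those present. Deny when the linear score
$$s=M+(m-k+1)\bar Z-m-\tfrac12$$
is nonnegative. With probability tending to one, a non-minority applicant is denied exactly when $M>m$, and a minority applicant is denied exactly when $M\ge k$. Therefore
$$r_1-r_0\to\Pr(k\le N_\mu\le m). \tag{13}$$

A mark that is present contributes $1$ to the score, and every other feature contributes $O(1/n)$. When $M\ge k$, the $k$ largest contributions are thus $k$ marks. Given any $k$ particular marks, the non-minority approval probability tends to $\Pr(k+N_\mu\le m)$. By (12) and symmetry, all these reasons are $\eta$-valid for large $n$. Denials with $M<k$ have vanishing probability, so $\zeta\to0$. Hence the limit in (13) is a lower bound on $\Delta_k^{\rm val}(\eta)$.

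Taking $m=k$ and $\mu\downarrow L$ gives the lower bound $\Pr(N_L=k)$.

For the threshold, take $\mu=k+k^{2/3}$ and $m=k+\lfloor2k^{2/3}\rfloor$. By Chebyshev's inequality, the limit in (13) tends to one as $k\to\infty$. Moreover,
$$\Pr(N_\mu\le m-k)\le e^{-\mu}(1+\mu)^{m-k}=e^{-k+O(k^{2/3}\log k)}.$$
So (12) holds for large $k$ when $\eta=e^{-\kappa k}$ with $\kappa<1$.

For the first row of Table 1, take $k=4$, $m=7$ and $\mu=7.8$. Then $\Pr(N_\mu\le3)<0.049$ and $\Pr(4\le N_\mu\le7)>0.43$. $\square$

### B.2 Range reasons

Fix $0<h<(k!\,\eta)^{1/k}$. Let $\Sigma$ be a sum of $k$ independent rate-one exponentials. Its tail satisfies $\Pr(\Sigma\ge c+h)/\Pr(\Sigma\ge c)\to e^{-h}$ as $c\to\infty$.

Take $\lceil e^{h/2}/\Pr(\Sigma\ge c)\rceil$ independent blocks of $k$ such exponentials, and let $M$ be the largest block sum. As $c\to\infty$,
$$\Pr(c\le M<c+h)\to\Phi(h):=\exp(-e^{-h/2})-\exp(-e^{h/2}).$$

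To obtain finite features, round each variable down to a multiple of $\rho$, where $c/\rho$ is an integer, and cap it at a grid point above $c+h$. For fixed $c$, the resulting change in $\Pr(c\le M<c+h)$ vanishes as $\rho\to0$.

Using the rounded features, deny if $M\ge c+h$, or if $M\ge c$ and $\bar Z\ge1/2$. As $n\to\infty$, the gap tends to $\Pr(c\le M<c+h)$.

Every denied applicant has a block with sum at least $c$. In that block, choose nonnegative grid values $u_i\le x_i$ with $\sum_iu_i=c$, and cite the ranges $X_i\ge u_i$. Given this reason, the unrounded excesses over the $u_i$ are independent rate-one exponentials. Approval requires their sum to be below $h+k\rho$. For small $\rho$, this has probability at most $(h+k\rho)^k/k!\le\eta$. So every such reason is valid and $\zeta=0$.

Letting $h$ increase to $(k!\,\eta)^{1/k}$ gives
$$\Delta_k^{\rm rng}(\eta)\ge\Phi\big((k!\,\eta)^{1/k}\big).$$
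Now $\Phi(h)=\int_{-h/2}^{h/2}e^{s-e^s}ds\ge0.31\min\{1,h\}$ and $(k!)^{1/k}\ge k/e$. Since $0.31/e>1/9$, the stated lower bound follows. The limit for $\kappa<1$ follows because $\Phi(h)\to1$ as $h\to\infty$. $\square$

## C ROBUSTNESS: PROOF OF THEOREM 3

Step 1 is the standard Dobrushin contraction argument (see Wu, 2006), and Step 3 follows the entropic-independence argument of Anari et al. (2022). We give both in full.

The class of $\alpha$-dependent laws is closed under fixing some features. It is also closed under reweighting by a positive product $\prod_ig_i(x_i)$, which leaves every $J_{ij}$ unchanged.

*Step 1: Contraction.* Fix an $\alpha$-dependent law. Let $\mathbb E_i$, $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ condition on all features except $i$. Let $\mathrm{Lip}(f)$ be the largest change in $f$ caused by changing one feature.

Two laws whose log-ratio has oscillation at most $J$ are within $J/4$ in total variation. Indeed, along the exponential path between them, the derivative of the probability of an event is a covariance bounded by $J/4$.

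Changing feature $j$ therefore changes $\mathbb E_if$ by at most $(1+J_{ij}/4)\mathrm{Lip}(f)$ for $i\ne j$, and it leaves $\mathbb E_jf$ unchanged. The self-adjoint operator $\mathcal M=d^{-1}\sum_i\mathbb E_i$ thus satisfies
$$\mathrm{Lip}(\mathcal Mf)\le\Big(1-\frac1{Cd}\Big)\mathrm{Lip}(f). \tag{14}$$
Its eigenvalues on mean-zero functions have absolute value at most $1-1/(Cd)$. Hence $\mathrm{Var}f\le C\sum_i\mathbb E\,\mathrm{Var}_if$. In particular, for any functions $v_i$,
$$\mathrm{Var}\Big(\sum_iv_i(X_i)\Big)\le C\sum_i\mathbb E\,v_i(X_i)^2. \tag{15}$$

*Step 2: Proxy amplification.* Put $U=\log(P_1/P_0)$. The laws $P_t\propto P_0e^{tU}$ are $\alpha$-dependent for $0\le t\le1$. Working under $P_t$, define
$$\psi=\frac1d\sum_{n\ge0}\mathcal M^n(U-\mathbb EU).$$
Then $\sum_i(\psi-\mathbb E_i\psi)=U-\mathbb EU$, and (14) gives $\mathrm{Lip}(\psi)\le C\delta$.

For the indicator $f=\mathbf 1_R$, we have $|\mathrm{Cov}_i(f,\psi)|\le\mathrm{Lip}(\psi)\mathrm{Var}_if$. Therefore
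$$\frac d{dt}P_t(R)=\mathrm{Cov}(f,U)=\sum_i\mathbb E\,\mathrm{Cov}_i(f,\psi)\le C\delta\,\mathbb E\Big[f\sum_i(1-\mathbb E_if)\Big]\le Ck\delta\,P_t(R).$$
The last inequality holds because, at a point of a reason $T$, we have $\mathbb E_if=1$ for every $i\notin S_T$. Integrating gives
$$P_1(R)\le e^{Ck\delta}P_0(R). \tag{16}$$

*Step 3: A replacement for Lemma 1.* Let $\mu$ be $\alpha$-dependent, let $\nu$ be any law, and put $g_i=\nu_i/\mu_i$. Define
$$F(s)=\log\mathbb E_\mu\prod_i\big(1+s(g_i-1)\big)^{1/C}.$$
Then $F(0)=F'(0)=0$. For $0\le s<1$, put $v_i=(g_i-1)/(1+s(g_i-1))$, and take moments under $\mu$ reweighted by the product above. By (15),
$$F''(s)=C^{-2}\,\mathrm{Var}\Big(\sum_iv_i\Big)-C^{-1}\sum_i\mathbb Ev_i^2\le0.$$
Hence $F(1)\le0$ by continuity. The variational formula for KL then gives
$$\sum_i\mathrm{KL}(\nu_i\|\mu_i)\le C\,\mathrm{KL}(\nu\|\mu). \tag{17}$$

Let $K$ contain each feature independently with probability $t$. Write $H_K=\mathrm{KL}(\nu_K\|\mu_K)$, $H=\mathrm{KL}(\nu\|\mu)$ and $\phi(t)=\mathbb EH_K$. Applying (17) conditionally on $X_K$ and using the chain rule,
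$$(1-t)\phi'(t)=\mathbb E\sum_{i\notin K}(H_{K\cup\{i\}}-H_K)\le C\big(H-\phi(t)\big).$$
Since $\phi(0)=0$, this gives $\phi(t)\le(1-(1-t)^C)H\le CtH$. Taking $\nu=\mu(\cdot\mid V)$ and arguing as in Lemma 1 yields
$$\mathbb E_K\,\mu(V^K)\ge\mu(V)^{Ct}. \tag{18}$$

*Step 4: Room for pretext.* Repeat Steps 1 and 2 of Appendix A.2, using (18) for the features outside $S_T$. This gives $w_\theta\int_0^1kt^{k-1}\theta^{Ct}dt\le1$. After the substitution $s=Ct$, the integral is at least $C^{-k}$ times the integral in (11). With $\theta=e^{-u}$, we obtain
$$\theta w_\theta\le C^k\,\frac{\Pr(N_u=k)}{\Pr(N_u\ge k)}.$$
For $u\ge L$, the denominator is at least $1-\Gamma_k(\eta)$. Also, $\int_L^\infty\Pr(N_u=k)\,du=\Gamma_k(\eta)$. By (8),
$$P_0(G\cap R)\le\min\Big\{1,\frac{C^k\,\Gamma_k(\eta)}{1-\Gamma_k(\eta)}\Big\}\le2C^k\,\Gamma_k(\eta).$$
Thus $P_0(R)\le r_0+2C^k\Gamma_k(\eta)$. Combining this with (16) and $r_1\le P_1(R)+\zeta$ proves the theorem. $\square$
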